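\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\LL}{\mathfrak{L}}
\newcommand{\NN}{\mathfrak{N}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\EE}{\mathfrak{E}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\ad}{\mathrm{ad}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Der}{Der}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
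\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Homogeneous single-input control-affine systems\\ that are determined by their symmetry algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\LL$ be a finite-dimensional real Lie algebra. We consider all locally homogeneous single-input control-affine systems, with any number of states, whose Lie algebra of infinitesimal symmetries is isomorphic to $\LL$. We prove that they form zero, one, two, or a continuum of local feedback classes, and we decide algebraically which case occurs. When such systems exist, those with $\dim\LL$ states depend on $2\dim\LL-2-\dim\Der\LL$ parameters. We construct all non-nilpotent algebras that determine a unique system and give its normal form. This solves, for a single input and an algebra given up to isomorphism, a problem of Schmoderer and Respondek. We also treat a prescribed transitive action, except for multiply transitive systems whose velocities, after removal of integrators, form a rational normal curve.
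\end{abstract}

\section{Introduction}
Schmoderer and Respondek \cite{SR22} studied the conic null-forms
\begin{align*}
\Sigma_E:\left\{\begin{array}{l}\dot x=\cos w\\ \dot y=\sin w\\ \dot w=u\end{array}\right.,\qquad
\Sigma_H:\left\{\begin{array}{l}\dot x=\cosh w\\ \dot y=\sinh w\\ \dot w=u\end{array}\right.,\qquad
\Sigma_P:\left\{\begin{array}{l}\dot x=w^2\\ \dot y=w\\ \dot w=u\end{array}\right..
\end{align*}
They showed that, under pointwise regularity conditions, each of them can be recognised among single-input systems on $\RR^3$ from the isomorphism type of its symmetry algebra. They asked whether a finite-dimensional transitive symmetry algebra always determines a control-affine system, and suggested beginning with the algebras of dimension two and three.

We answer this question for a single input in all dimensions. As in their theorem, the algebra is given up to isomorphism. For a real Lie algebra $\LL$ of finite dimension $n\geq1$, let $\MM(\LL)$ be the set of local feedback classes of single-input control-affine systems whose full symmetry algebra is transitive and isomorphic to $\LL$. The number of states is not prescribed. Set
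\[
\mu(\LL)=2n-2-\dim\Der\LL .
\]
We call \emph{exceptional} the non-abelian $2$-dimensional algebra and the algebras
\[
\EE_r=\RR\ltimes_{\mathrm{diag}(0,1,\dots,r)}\RR^{r+1},\qquad r\geq1 .
\]

Our main result, Theorem~\ref{thm:main}, has four parts. First, it tells which algebras occur. A non-nilpotent $\LL$ occurs if and only if it is generated by two elements and is not exceptional, and for nilpotent $\LL$ there is a rank test. Second, if $\LL$ occurs and $\mu(\LL)>0$, then $\MM(\LL)$ is a continuum. Third, if $\LL$ occurs, is not nilpotent, and $\mu(\LL)=0$, then $\LL$ determines a unique system, namely
\begin{equation}\label{eq:null}
\dot x=x\cdot e^{w\delta}f,\qquad \dot w=u .
\end{equation}
Here $x$ belongs to a nilpotent Lie group, $f$ is an element of its Lie algebra, $\delta$ is a derivation of that algebra, and the dot denotes left translation. We obtain all these algebras from one construction; the conic null-forms, away from equilibria, correspond to the group $\RR^2$. Fourth, if $\LL$ occurs, is nilpotent, and $\mu(\LL)=0$, then $\MM(\LL)$ has one or two elements, and we tell which. For instance, the two systems
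\begin{equation}\label{eq:twins}
\dot x_1=1,\quad \dot x_2=w,\quad \dot x_3=w^2,\quad \dot x_4=w^3\pm x_1w,\quad \dot w=u
\end{equation}
are inequivalent, have isomorphic symmetry algebras, and share that algebra with no other homogeneous single-input system.

The theorem also settles the case of a prescribed simply transitive action. Proposition~\ref{prop:action} deals with a prescribed action having isotropy, outside the polynomial case described in Remark~\ref{rm:scope}.

The closest earlier results are the following. In \cite{SR26}, Schmoderer and Respondek characterise trivialisable systems by their symmetries, and derive a normal form for those admitting a transitive almost abelian algebra of symmetries; this is the setting of \eqref{eq:null} with an abelian group. Clelland, Moseley, and Wilkens \cite{CMW} compute local invariants of single-input systems with three states and a distinguished drift. Doubrov and Zelenko \cite{DZ} find the most symmetric single-input systems on rank $2$ distributions of maximal class. Biggs and Remsing \cite{BR} show that the local classification of full-rank left-invariant systems under state-independent feedback is the classification of affine subspaces under Lie algebra isomorphisms.

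We use the last point of view, but our problem differs from theirs in two respects. A symmetry algebra may act with isotropy, so that the system is not given on a group. More seriously, a left-invariant system may have symmetries other than translations, and then its symmetry algebra is not the one we started from. Most of our work consists in finding exactly when this happens generically.

\subsection{Outline of the paper}
The next subsection fixes the notation and states the classical results that we use. In Section~\ref{sec:main} we reduce homogeneous systems to invariant systems on groups and compute the symmetries of a generic invariant system. We then describe the non-nilpotent algebras without moduli, prove the main theorem, and finish with examples and prescribed actions.

\subsection{Preliminaries}
Vector fields and maps are $C^\infty$, and all statements concern germs.

\paragraph{Control-affine systems.}
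A \emph{system} is a germ $\Sigma:\dot\xi=f(\xi)+g(\xi)u$, $u\in\RR$, at a point $\xi_0$ of a manifold $\XX$, with $g(\xi_0)\neq0$. We put $\GG=\spn\{g\}$. Two systems are \emph{feedback equivalent} if a local diffeomorphism, respecting the base points, carries one field of affine lines $f+\GG$ to the other. We call $\Sigma$ \emph{nondegenerate} if $g$, $\ad_gf$, $\ad_g^2f$ are independent at $\xi_0$; this property is feedback invariant. The \emph{prolongation} of $\Sigma$ is the system $\dot\xi=f+gu$, $\dot u=\tilde u$, with state $(\xi,u)$.

\paragraph{Infinitesimal symmetries.}
The Lie algebra $\Sym(\Sigma)$ consists of the germs of vector fields whose flows preserve $f+\GG$, that is, of those $v$ for which $[v,f]\in\GG$ and $[v,g]\in\GG$; see \cite{SR22}. We call $\Sigma$ \emph{homogeneous} if $\Sym(\Sigma)$ spans $T_{\xi_0}\XX$.

\paragraph{Invariant systems.}
Let $G$ be a local Lie group with Lie algebra $\LL$, and let $\fh\subset\LL$ be a subalgebra containing no nonzero ideal. Let $f\in\LL$ and $g\in\LL\setminus\fh$ satisfy
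\[
[\fh,f]+[\fh,g]\subset\fk,\qquad\text{where }\fk=\fh+\RR g .
\]
Denote by $H\subset K$ the local subgroups corresponding to $\fh\subset\fk$. The translates of the affine line $(f+\fk)/\fh$ define a system $\Sigma(\fh;f,g)$ on $G/H$, on which $\LL$ acts transitively by symmetries. A finite-dimensional transitive algebra of vector fields is locally that of a homogeneous space, so every class of $\MM(\LL)$ has this form. An equivalence conjugates symmetry algebras, and an automorphism of $\LL$ integrates to $G$. This gives the following criterion.
\begin{enumerate}[label=(E)]
\item Two such systems, both with symmetry algebra equal to $\LL$, are equivalent if and only if an automorphism of $\LL$ takes $\fh$ to $\fh'$ and $f+\fk$ to $f'+\fk'$.
\end{enumerate}

A \emph{line} is an affine line $\ell=f+\RR g\subset\LL$. It defines the left-invariant system $\Sigma_\ell=\Sigma(0;f,g)$, which has the right-invariant fields as symmetries. We call $\ell$ \emph{exact} if there are no other symmetries, and \emph{generating} if $f$ and $g$ generate $\LL$. Lines form a manifold of dimension $2n-2$, and the differential of the action of $\Aut\LL$ at $\ell$ is
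\begin{equation}\label{eq:orbit}
\Der\LL\longrightarrow(\LL/\RR g)^2,\qquad D\longmapsto(Df,Dg).
\end{equation}
We say that $D$ \emph{preserves} $\ell$ if it lies in the kernel of \eqref{eq:orbit}. Such a $D\neq0$ yields a nonzero symmetry vanishing at the identity. Hence \eqref{eq:orbit} is injective when $\ell$ is exact.

\paragraph{Tanaka prolongation.}
Let $\fm=\bigoplus_{i<0}\fm_i$ be a finite-dimensional graded Lie algebra generated by $\fm_{-1}$, and let $\fp_0$ be a Lie algebra of derivations of degree zero. Their Tanaka prolongation is the largest graded Lie algebra $\fp=\fm\oplus\fp_0\oplus\fp_1\oplus\cdots$ in which no nonzero element of degree $\geq0$ commutes with $\fm_{-1}$. We use two facts from \cite{Tanaka}; see also \cite{Zelenko} for the first and \cite{DR} for the second, which incorporates Spencer's criterion.
\begin{enumerate}[label=(T\arabic*)]
\item Consider a bracket-generating distribution of constant symbol $\fm$ on a connected manifold, with a reduction of its graded frame bundle to a group with Lie algebra $\fp_0$. If $\dim\fp<\infty$, the infinitesimal automorphisms of this structure form a space of dimension at most $\dim\fp$.
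\item If no element of $\fp_0\otimes\CC$ has rank one on $\fm_{-1}\otimes\CC$, then $\dim\fp<\infty$.
\end{enumerate}

\paragraph{Lie algebras.}
We need three facts on finite-dimensional Lie algebras in characteristic zero \cite{Jacobson}. Derivations of a solvable algebra take values in its nilradical. If an operator $P$ commutes with $[P,Q]$, then $[P,Q]$ is nilpotent (Jacobson's lemma). If $[h,e_-]=-2e_-$ and $h$ lies in the image of $\ad_{e_-}$, then there is $e_+$ with $[e_+,e_-]=h$ and $[h,e_+]=2e_+$ (Morozov's lemma).

\section{Main results}\label{sec:main}
We begin by removing the isotropy. The idea of prolonging an action until it becomes free is classical, see \cite{Olver}. What matters here is that, with a single input, transitivity is not lost on the way.

\begin{lemma}[Reduction to lines]\label{lem:red}
Let $\Sigma=\Sigma(\fh;f,g)$ and assume $\Sym(\Sigma)=\LL$. Then $\fh$, $f$, $g$ generate $\LL$. If $\fh\neq0$, then $f$ can be chosen in $f+\fk$ so that $[\fh,f]\not\subset\fh$. Moreover, prolonging $\Sigma$ $\dim\fh$ times, at suitable points, then gives a degenerate system $\Sigma_\ell$ with $\ell$ exact.
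\end{lemma}
\begin{proof}
Let $G'$ be the subgroup whose algebra is generated by $\fh$, $f$, $g$. Use the coordinates $(s,x)\mapsto\exp(s)x$, with $x\in G'/H$ and $s$ in a complement of that algebra. In them $\Sigma$ is the product of $\dot s=0$ with a system on $G'/H$, so every vector field in the variables $s$ is a symmetry. As $\dim\LL<\infty$, we get $G'=G$.

Let $\fh\neq0$. If both $f$ and $g$ normalised $\fh$, it would be an ideal. Replacing $f$ by $f+g$ if necessary, we thus have $[\fh,f]\not\subset\fh$.

A symmetry of the prolongation preserves $\spn\{\partial_u\}$, so it has the form $v(\xi)+\psi(\xi,u)\partial_u$. The remaining condition is
\[
[v,f]+u[v,g]+\psi g=0 ,
\]
where $f,g$ now denote vector fields defining $\Sigma$. It holds for $u$ in an interval if and only if $v\in\Sym(\Sigma)$ and $\psi$ is the function that it determines. The prolongation therefore has symmetry algebra $\LL$. Its state space is the bundle of admissible velocities, and $\fh$ moves the point $f$ of the fibre over the origin. At that point it is homogeneous, with isotropy of dimension $\dim\fh-1$. We conclude by induction, noting that every prolongation is degenerate.
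\end{proof}

Now let $\Sigma(\fh;f,g)$ be nondegenerate, and let $\fh,f,g$ generate $\LL$. The leaves of $\GG$ are the fibres of $G/H\to G/K$. The admissible velocities along the fibre over the origin $o$ project onto the \emph{curve of velocities}
\[
\Gamma=\{e^{wA}\bar f\}\subset\LL/\fk ,
\]
where $A$ is induced by $\ad_g$ and $\bar f$ is the class of $f$. Let $V$ be the span of $\Gamma$. We regard $A$ as an operator on $V$. It is cyclic, and has rank at least two by nondegeneracy. The translates of $V$ form a bracket-generating distribution on $G/K$. Its symbol $\fm$ is given by $\fm_{-i}=\LL^i/\LL^{i-1}$, where $\LL^0=\fk$, $\LL^1$ is the preimage of $V$, and $\LL^{i+1}=\LL^i+[\LL^1,\LL^i]$. The operator $A$ extends to the derivation of $\fm$ induced by $\ad_g$. We call $\Gamma$ \emph{rational normal} if it is $(1,s,\dots,s^r)$ in some basis and parameter; necessarily $r\geq2$.

\begin{lemma}[Symmetries and the curve of velocities]\label{lem:curve}
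Under these assumptions $\Sym(\Sigma)$ is finite-dimensional, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $\Gamma$ is rational normal, then $A$ is either nilpotent or diagonalisable with eigenvalues proportional to $0,1,\dots,r$.
\item Otherwise $A$ is not nilpotent, $\fh$ is an ideal of $\fk$, and $\dim\Sym(\Sigma)\leq\dim\XX+1$. In case of equality, $g$ can be rescaled so that $A$ is diagonalisable, one eigenvalue is $2$, and the others are non-positive integers, not all zero. Eigenvectors $X,Y\in V$ with eigenvalues $2$ and $-k$ then satisfy $\ad_X^kY\neq0$ in $\fm$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\fa\subset\mathfrak{gl}(V)$ be the algebra of linear vector fields tangent to the analytic arc $\Gamma$. It contains the image of $\fk$ and restricts faithfully to a transitive algebra on $\Gamma$. By Lie's classification of such algebras \cite{Olver}, it is spanned, in a suitable parameter, by the first one, two, or three of $\partial_s$, $s\partial_s$, $s^2\partial_s$.

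Suppose $\dim\fa\geq2$ and put $\dim V=r+1$. By Lie's theorem, $\partial_s=[\partial_s,s\partial_s]$ acts nilpotently on the restrictions to $\Gamma$ of the linear functions. These restrictions are therefore exactly the polynomials of degree at most $r$. So $\Gamma$ is rational normal, and $s^2\partial_s\notin\fa$. Conversely, $\dim\fa=2$ for a rational normal curve. Considering the operators $(a+bs)\partial_s$ on these polynomials gives (i), and shows that each nonzero element of $\fa\otimes\CC$ has rank $r\geq2$.

If $\Gamma$ is not rational normal, then $\fa=\RR A$, and $A$ is not nilpotent by the formula for $\Gamma$. Since $\fh$ annihilates $\bar f$ and $A$ does not, $\fh$ is the kernel of $\fk\to\fa$, hence an ideal.

In both cases let $\fp_0$ consist of the elements of $\fa$ that extend to derivations of $\fm$, and let $P_0$ be the corresponding connected group. Translating $P_0$ by $G$ gives a reduction of the graded frame bundle of $G/K$. A symmetry of $\Sigma$ projects to $G/K$, and the projected flow $\phi_t$ preserves this reduction. Indeed, given $\gamma\in G$, choose $\gamma_t$ smoothly with $\gamma_0=\gamma$ and $\gamma_to=\phi_t(\gamma o)$. The differentials of $\gamma_t^{-1}\phi_t\gamma$ at $o$ induce a path in $\Aut\fm$ that starts at the identity and slides $\Gamma$ along itself. This path lies in $P_0$. The projection of symmetries is injective, because $[\psi g,f]\in\GG$ forces $\psi=0$. Since $\dim\fm=\dim\XX-1$, (T1) and (T2) give
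\[
\dim\Sym(\Sigma)\leq\dim\fp=\dim\XX-1+\sum_{i\geq0}\dim\fp_i<\infty .
\]

It remains to study the case $\fp_0=\RR A$ with $A$ not nilpotent and $\fp_1\neq0$. Let $\varphi\in\fp_1\otimes\CC$ be any eigenvector of $\ad_A$, say $[A,\varphi]=-\nu\varphi$. Write $[\varphi,Y]=\lambda(Y)A$ for $Y\in V\otimes\CC$. Then $\lambda\neq0$, and $\lambda\circ A=\nu\lambda$ by the Jacobi identity. So $\lambda$ vanishes on the generalised eigenspaces of $A$ for eigenvalues other than $\nu$, and the remaining one contains an $X$ with $[\varphi,X]=A$.

If $\nu=0$, then $\ad_\varphi$ and $\ad_X$ preserve each generalised eigenspace of $\ad_A$ in $\fp\otimes\CC$. Their commutator $\ad_A$ is traceless on each of them, so it is nilpotent, a contradiction. Hence $\nu\neq0$, and Morozov's lemma puts $2A/\nu$ and $\varphi$ in an $\mathfrak{sl}_2$-triple. In particular, $\ad_A$ is diagonalisable, $X$ is an eigenvector, and $\varphi$ is not in the complexified radical.

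The radical $\fr$ of $\fp$ is graded. We have just shown that $\fr\cap\fp_1$ has no complex eigenvector, so it is zero. The degree zero part of the semisimple algebra $\fp/\fr$ contains a Cartan subalgebra and has dimension at most one. Therefore $\fp/\fr$ has dimension three, with degrees $-1,0,1$. It follows that $\dim\fp_1=1$ and that $\nu$ is real. Also $\fp_2\subset\fr$, so $[\fp_2,V]\subset\fr\cap\fp_1=0$, and $\fp_i=0$ for $i\geq2$. This proves the bound.

Finally, rescale so that $\nu=2$. Then $(X,A,-\varphi)$ is an $\mathfrak{sl}_2$-triple. An eigenvector $Y\in V$ with another eigenvalue is annihilated by $\varphi$, so it is a lowest weight vector. Its eigenvalue is thus an integer $-k\leq0$, and $\ad_X^kY\neq0$. Some $k$ is positive because $A$ is cyclic of rank at least two.
\end{proof}

We say that $\LL$ \emph{satisfies} (R) if it is generated by two elements and either
\begin{itemize}
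\item $\LL$ is neither nilpotent nor exceptional, or
\item $\LL$ is nilpotent and some line is preserved by no nonzero derivation.
\end{itemize}

\begin{proposition}[Symmetries of a generic invariant system]\label{prop:generic}
If $\LL$ satisfies {\rm(R)}, then an open dense set of lines consists of exact lines. Otherwise $\LL$ has no exact line.
\end{proposition}
\begin{proof}
\emph{Step 1: necessity of {\rm(R)}.}
An exact line is generating by Lemma~\ref{lem:red}, and no nonzero derivation preserves it. So only the exceptional algebras need attention. In dimension two, either $[f,g]\in\RR g$ and every section of $\GG$ is a symmetry, or $\Sigma_\ell$ is equivalent to $\dot x=w$, $\dot w=u$. In both cases the symmetry algebra is infinite-dimensional.

Let $\ell$ be a generating line of $\EE_r$. If $g\in\RR^{r+1}$, then $\ell$ is preserved by the derivation that annihilates $f$ and is the identity on $\RR^{r+1}$. Otherwise $\Sigma_\ell$ is equivalent to $\dot x_j=s^j$ $(0\leq j\leq r)$, $\dot s=u$, with $s=e^w$. Besides $\partial_{x_j}$ and $s\partial_s+\sum jx_j\partial_{x_j}$, this system has the symmetry $\partial_s+\sum_{j\geq1} jx_{j-1}\partial_{x_j}$.

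\smallskip
\emph{Step 2: additional symmetries when $\LL$ is solvable.}
Let $\LL$ be solvable, and let $\ell$ be generating and not exact, with $\Sigma_\ell$ nondegenerate. By Lemma~\ref{lem:curve} and Lie's theorem, the right-invariant fields $y^R$ have a common eigenvector in $(\Sym(\Sigma_\ell)/\LL)\otimes\CC$. So there are a complex symmetry $v$, which is not right-invariant, and a character $\chi:\LL\to\CC$ such that each $[y^R,v]-\chi(y)v$ is right-invariant.

Let $\varepsilon:G\to\CC^*$ be the local character with differential $\chi$. For a left-invariant field $x$, the field $Dx=\varepsilon^{-1}[x,v]$ commutes with all $y^R$, so it is left-invariant. We obtain a nonzero linear map $D$ of $\LL\otimes\CC$. By the Jacobi identity, and because $v$ is a symmetry,
\begin{gather}
D[x,y]=\chi(x)Dy+[x,Dy]-\chi(y)Dx-[y,Dx],\label{eq:cocycle}\\
Df=\alpha g,\qquad Dg=\beta g.\notag
\end{gather}
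Here $(\alpha,\beta)\neq(0,0)$, since $\ell$ is generating.

For each $z\in\LL\otimes\CC$, the map $D_zx=\chi(x)z+[x,z]$ satisfies \eqref{eq:cocycle}. Suppose that some $x$ has $\chi(x)\neq0$ and $\ad_x$ nilpotent. Then $T=\chi(x)+\ad_x$ is invertible. For $z=T^{-1}Dx$, the map $D'=D-D_z$ annihilates $x$, so \eqref{eq:cocycle} gives $D'\ad_x=TD'$. Iterating, we get $D'=0$. In this situation there is therefore a $z\neq0$ with
\begin{equation}\label{eq:cob}
(\chi(f)+\ad_f)z=\alpha g,\qquad(\chi(g)+\ad_g)z=\beta g .
\end{equation}

\smallskip
\emph{Step 3: nilpotent algebras.}
Let $\LL$ be nilpotent and satisfy (R), with lower central series $C^1=\LL$, $C^{j+1}=[\LL,C^j]$. If $C^3=0$, then $\LL$ is $\RR$, $\RR^2$, or the Heisenberg algebra; these have $\mu<0$ and violate (R). So $C^3\neq C^4$. For a generating pair, $C^3/C^4$ is spanned by $\ad_g^2f$ and $\ad_f^2g$. Hence, on a nonempty Zariski open set of pairs, $\ell$ is generating, \eqref{eq:orbit} is injective, and $\ad_g^2f\notin C^4$. The system $\Sigma_\ell$ is then nondegenerate.

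Suppose that such a line is not exact. If $\chi=0$, the real and imaginary parts of $D$ are derivations preserving $\ell$, which is impossible. So $\chi\neq0$ and \eqref{eq:cob} holds. If $\chi(g)\neq0$, the second equation gives $z\in\CC g$, and the first gives $[f,g]\in\RR g$, a contradiction. If $\chi(g)=0$, then $c=\chi(f)\neq0$, and $[g,z]=0$ because $g\notin C^2$. By the first equation, $z$ is a nonzero multiple of $g+c^{-1}[g,f]$ modulo $C^3$. Thus $\ad_g^2f\in C^4$, again a contradiction.

\smallskip
\emph{Step 4: generic pairs in a non-nilpotent algebra.}
From now on $\LL$ satisfies (R) and is not nilpotent, so $n\geq3$. Recall that for $g$ in a nonempty Zariski open set, the regular elements, the generalised null space $\fc$ of $\ad_g$ is a Cartan subalgebra. Here $\fc\neq\LL$.

Some pair $(f,g)$ gives a nondegenerate system. Otherwise, for a generating pair, the independent vectors $f,g,[f,g]$ would span a subalgebra, so $n=3$. For regular $g$, the operator $\ad_g$ would have rank one on $\LL/\RR g$. Then $\dim\fc=2$ and $\LL\cong\EE_1$, which is excluded.

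Let $\Omega$ be the set of those $g\neq0$ for which $\ad_g$ is diagonalisable over $\RR$ on $\LL/\RR g$, with eigenvalues proportional to integers in $[-n,n]$. It is semialgebraic, so its boundary is nowhere dense. The following conditions thus define an open dense set of pairs:
\begin{itemize}
\item $\ell$ is generating and $\Sigma_\ell$ is nondegenerate;
\item $g$ is regular and does not lie on the boundary of $\Omega$;
\item $\dim V$ is the largest possible.
\end{itemize}
By the last condition, $A$ has the same minimal polynomial as $\ad_g$ on $\LL/\RR g$. In particular, $A$ is not nilpotent. Suppose that such a line is not exact. Both cases of Lemma~\ref{lem:curve} then give $g\in\Omega$, so $g$ is an interior point of $\Omega$.

For $g'\in\fc$ near $g$, the operator $\ad_{g'}$ is both nilpotent and diagonalisable on $\fc/\RR g'$. Hence $[g',\fc]\subset\RR g'$, and $[g',\fc]=0$ because $\fc$ is nilpotent. So $\fc$ is abelian, and the commuting operators $\ad_{g'}$ are diagonalisable on $\LL$. The ratio of two roots is rational at every such $g'$, so it is constant. All roots are therefore proportional, and
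\begin{equation}\label{eq:grading}
\LL=\bigoplus_j\LL_j,\qquad \LL_0=\RR g\oplus\fz ,
\end{equation}
where $\LL_j$ is the eigenspace of $\ad_g$ with eigenvalue $j$ and $\fz$ is the centre.

\smallskip
\emph{Step 5: $\Gamma$ is not rational normal.}
Normalise $g$ and take $X,Y$ as in Lemma~\ref{lem:curve}(ii), with $k>0$. The vector $\ad_X^kY\neq0$ of $\fm$ has eigenvalue $k$. Every eigenvalue on $\fm$ occurs on $\LL/\RR g$, hence on $V$, so $k=2$. Represent $X$ and $Y$ in $\LL_2$ and $\LL_{-2}$. By \eqref{eq:grading}, $[X,[X,Y]]\in\RR X\subset\LL^1$. This bracket thus vanishes in $\fm_{-3}$, a contradiction.

\smallskip
\emph{Step 6: $\Gamma$ is rational normal.}
Rescale $g$ so that its eigenvalues are $0,1,\dots,r$, with $r\geq2$. We may take $f=f_0+\dots+f_r$ with $f_0\in\fz$ and $0\neq f_j\in\LL_j$. The $f_j$ generate the nilpotent ideal $\NN=\fz\oplus\LL_1\oplus\dots\oplus\LL_r$. So $\LL$ is solvable and Step~2 applies. We complexify all spaces and put $b=\chi(g)$ and $c=\chi(f)=\chi(f_0)$.

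If $c\neq0$, then \eqref{eq:cob} holds. Its first equation shows that, up to a nonzero factor, the components of $z$ in $\LL_0,\LL_1,\LL_2$ are $g$, $f_1/c$, $2f_2/c$. The second equation then gives $b+1=b+2=0$. Hence $c=0$ and $\chi$ vanishes on $\NN$. Applying \eqref{eq:cocycle} to $[g,f_j]$, we get
\begin{equation}\label{eq:weights}
(j-b-\ad_g)Df_j=j\beta f_j .
\end{equation}

Suppose $\beta\neq0$. The component of \eqref{eq:weights} in $\LL_1$, for $j=1$, shows that $b\neq0$. The map $D'=D-(\beta/b)D_g$ satisfies \eqref{eq:cocycle} and annihilates $g$, so it sends $\NN\cap\LL_j$ into $\LL_{j-b}$. Moreover,
\[
\sum_{j=0}^rD'f_j=\alpha g+\frac{\beta}{b}\sum_{j=1}^rjf_j .
\]
Thus $\{1,\dots,r\}\subset\{-b,\dots,r-b\}$, which forces $b=-1$ and $D'f_j=-\beta(j+1)f_{j+1}$ for $j<r$. Now $D'$ restricts to a derivation of $\NN$, so it preserves the centre of $\NN$. As $f_0$ is central, so are all the $f_j$. Therefore $\LL\cong\EE_r$, which is excluded.

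Suppose $\beta=0$, so that $\alpha\neq0$. By \eqref{eq:weights}, $Df_j\in\LL_{j-b}$. Hence $b\in\{0,\dots,r\}$, $Df_b=\alpha g$, and $Df_j=0$ for $j\neq b$. Choose $i\in\{1,2\}$ with $i\neq b$, and put $y_j=\ad_{f_b}^jf_i$. Induction using \eqref{eq:cocycle} gives
\[
Dy_{j+1}=\alpha\Big(\sum_{l=0}^j(i+lb)\Big)y_j .
\]
The sum is positive, so no $y_j$ vanishes. This contradicts the nilpotency of $\NN$.
\end{proof}

We next describe the non-nilpotent algebras whose automorphism group has an open orbit of lines. Let $\fn$ be a finite-dimensional nilpotent Lie algebra and let $\delta$ be a non-nilpotent derivation of it. The maps $\fn\times\fn\to\RR\delta\ltimes\fn$ form a Lie algebra under the pointwise bracket. Denote by $\FF(\fn,\delta)$ the subalgebra generated by
\[
f(a,b)=b\qquad\text{and}\qquad g(a,b)=\delta+a .
\]
This adapts the standard construction of relatively free algebras by generic elements \cite{Bahturin}. The elements of $\FF(\fn,\delta)$ are polynomial maps whose degree is bounded by the nilpotency class of $\fn$, so this algebra is finite-dimensional. It is not nilpotent, because $(\ad_g^jf)(0,b)=\delta^jb$.

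\begin{proposition}[Characterisation of $\FF(\fn,\delta)$]\label{prop:free}
For a non-nilpotent algebra $\LL$ generated by two elements, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\Aut\LL$ has an open orbit of lines.
\item $\LL=\RR g\ltimes\NN$ with $\NN$ nilpotent, $\LL$ is generated by $g$ and some $f\in\NN$, and for all $a,b\in\NN$ the assignment $(f,g)\mapsto(b,g+a)$ extends to an endomorphism of $\LL$.
\item $\LL$ is isomorphic to some $\FF(\fn,\delta)$.
\end{enumerate}
In that case the open orbit is unique and $\mu(\LL)=0$.
\end{proposition}
\begin{proof}
Assume (a) and choose a generating line in the open orbit, so that \eqref{eq:orbit} is onto. Let $d$ be the dimension of the quotient of $\LL$ by its radical. Derivations descend to inner derivations of that quotient, so surjectivity gives $d\geq2d-2$. Hence $d=0$ and $\LL$ is solvable. Its derivations take values in the nilradical $\NN$, so surjectivity also gives $\LL=\RR g\oplus\NN$. Take $f\in\ell\cap\NN$. The orbit of $(f,g)$ under the identity component of $\Aut\LL$ is open in $\NN\times(g+\NN)$. A Lie polynomial vanishing at $(f,g)$ vanishes on this orbit, and hence on the whole of $\NN\times(g+\NN)$. This is (b).

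Assume (b). An endomorphism sending $(f,g)$ to a generating pair is an automorphism. So the generating lines not parallel to $\NN$ form one orbit. It is open and dense, hence it is the only open orbit. Thus $\dim\Der\LL\geq2n-2$, and equality holds because a derivation is determined by $(Df,Dg)\in\NN^2$. Also, (b) says that $(f,g)$ satisfies the same relations as the generators of $\FF(\NN,\ad_g|_\NN)$, which gives (c).

Assume (c). The maps with values in $\fn$ form a nilpotent ideal $\NN$ of codimension one. For $P,Q\in\NN$, composition with $(a,b)\mapsto(a+P(a,b),Q(a,b))$ is an endomorphism sending $(f,g)$ to $(Q,g+P)$. This is (b).
\end{proof}

We can now state the main result.

\begin{theorem}[Systems with a given symmetry algebra]\label{thm:main}
Let $\LL$ be a real Lie algebra of finite dimension $n\geq1$, and let $\MM(\LL)$ be the set of local feedback classes of homogeneous single-input control-affine systems $\Sigma$ with $\Sym(\Sigma)\cong\LL$. Then $\MM(\LL)$ is nonempty if and only if $\LL$ satisfies {\rm(R)}. In that case $\mu(\LL)\geq0$, and the following hold.
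\begin{enumerate}[label=(\roman*)]
\item If $\mu(\LL)>0$, then $\MM(\LL)$ has the cardinality of the continuum. Its classes with $n$ states correspond to the $\Aut\LL$-orbits of exact lines, which all have codimension $\mu(\LL)$. This case occurs whenever the nilradical has codimension at least two.
\item If $\mu(\LL)=0$ and $\LL$ is not nilpotent, then $\MM(\LL)$ has one element. These $\LL$ are precisely the non-exceptional algebras $\FF(\fn,\delta)$. The system is \eqref{eq:null} on the group of $\NN$, with $\NN$ and $f$ as in Proposition~\ref{prop:free}(b) and $\delta=\ad_g|_\NN$.
\item If $\mu(\LL)=0$ and $\LL$ is nilpotent, then $\MM(\LL)$ has one or two elements, all with $n$ states. Any line for which \eqref{eq:orbit} is injective can be written $f+\RR g$ so that its stabiliser in $\Aut(\LL\otimes\CC)$ is generated by $(f,g)\mapsto(f,e^{2\pi i/m}g)$, for some $m\geq1$. There are two elements if and only if $m$ is even and the real Lie algebra generated by $f$ and $e^{\pi i/m}g$ is isomorphic to $\LL$.
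\end{enumerate}
\end{theorem}

\begin{remark}
In case (ii) with $\delta$ invertible, homogeneity can be replaced by pointwise conditions like those of \cite{SR22}. An arbitrary system $\Sigma$ with $n$ states is equivalent to \eqref{eq:null} if and only if $\Sym(\Sigma)\cong\LL$, $\NN(\xi_0)\oplus\GG(\xi_0)=T_{\xi_0}\XX$, and its drift at $\xi_0$ is not in $\GG(\xi_0)$. Indeed, suppose that such a system is not homogeneous. Then a symmetry $g+a$, with $a\in\NN$, vanishes at $\xi_0$. It acts on $T_{\xi_0}\XX/\GG(\xi_0)\cong\NN$ by $\delta+\ad_a$, which has the same eigenvalues as $\delta$. But it annihilates the nonzero class of the drift, a contradiction.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:red}, $\MM(\LL)$ is nonempty if and only if an exact line exists. By Proposition~\ref{prop:generic}, this is equivalent to (R). By (E), the classes with $n$ states are the orbits of exact lines. For an exact line \eqref{eq:orbit} is injective, so its orbit has codimension $\mu(\LL)\geq0$.

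Let $\mu(\LL)>0$. In the interior of the set of exact lines, take a small disc of dimension $\mu(\LL)$ transversal to the orbits. Each orbit meets it in a countable set, so there is a continuum of classes. There are no more, because each class is given by a triple $(\fh;f,g)$.

Let $\mu(\LL)=0$. Every exact line has an open orbit. Conversely, every open orbit contains exact lines, by their density, and so consists of them. The proof of Proposition~\ref{prop:generic} showed that nondegenerate lines are dense too, so every exact line is nondegenerate. By Lemma~\ref{lem:red}, no system in $\MM(\LL)$ has isotropy. Thus $\MM(\LL)$ is the set of open orbits of lines.

If $\LL$ is not nilpotent, Proposition~\ref{prop:free} now gives the first two assertions of (ii), and also the last assertion of (i). Writing the elements of $G$ as $x\exp(wg)$, with $x$ in the group of $\NN$, puts $\Sigma_\ell$ in the form \eqref{eq:null}.

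If $\LL$ is nilpotent, we count the open orbits by the usual descent from $\CC$ to $\RR$. The variety of complex lines is irreducible, so the complexifications of all exact lines lie in a single open orbit of $\Aut(\LL\otimes\CC)$. Fix an exact line $\ell$. The stabiliser of $\ell_\CC$ is an algebraic group of dimension zero, hence finite. It acts faithfully on $\ell_\CC$, since $\ell$ is generating. So it is a cyclic group of rotations, of order $m$ say. It is stable under complex conjugation $\sigma$, so we can choose a real fixed point $f$. Its generator $\tau:(f,g)\mapsto(f,e^{2\pi i/m}g)$ satisfies $\bar\tau=\tau^{-1}$, where $\bar\phi=\sigma\phi\sigma$.

The line $\phi(\ell_\CC)$ is real if and only if $\phi^{-1}\bar\phi=\tau^j$ for some $j$. Replacing $\phi$ by $\phi\tau$ changes $j$ into $j-2$. Two automorphisms $\phi,\phi'$ give the same element $\tau^j$ if and only if $\phi'\phi^{-1}$ is real. Hence there are at most two open real orbits. There are two if and only if $m$ is even and $\bar\phi=\phi\tau$ for some $\phi$. This equation says that $\phi$ maps the real form fixed by the involution $\tau\sigma$ onto $\LL$. That real form is generated by $f$ and $e^{\pi i/m}g$, which proves (iii).
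\end{proof}

\begin{remark}[Non-nilpotent examples]
No algebra of dimension at most two occurs. In dimension three, the algebras that occur are $\RR\ltimes_\delta\RR^2$, with $\delta$ invertible and not scalar, and the two simple algebras. The former determine their system, and include those of $\Sigma_E$, $\Sigma_H$, and $\Sigma_P$; the latter have $\mu=1$.

For a non-abelian group in \eqref{eq:null}, take distinct real numbers $p,q$ with $pq(p+q)\neq0$, and consider
\[
\dot x_1=e^{pw},\quad\dot x_2=e^{qw},\quad\dot x_3=e^{(p+q)w},\quad\dot x_4=x_1e^{qw},\quad\dot w=u .
\]
Here $n=5$ and $\dim\Der\LL=8$, so this system is determined by its symmetry algebra. If $x_3$ is deleted, then $n=4$ and $\dim\Der\LL=5$, so a parameter appears. The class in (ii) is large: evaluation at $(0,f)$ shows that every algebra with two generators and a nilradical of codimension one is a quotient of some $\FF(\fn,\delta)$.
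\end{remark}

\begin{remark}[Nilpotent examples]
Both possibilities in (iii) occur. Consider the quotients of the free nilpotent algebra of class four on $x,y$ given below, where $z=[x,y]$.

The relation $[y,z]=[x,[x,z]]$ defines an algebra of dimension five. Its automorphisms are all the assignments with $x\mapsto ax+by$ and $y\mapsto a^2y$ modulo $[\LL,\LL]$, where $a\neq0$. Thus $\dim\Der\LL=8$ and $\mu=0$. The lines $\pm y/6+\RR x$ lie in distinct open orbits, and give the systems \eqref{eq:twins}.

The relations $[x,[x,z]]=[y,[y,z]]$ and $[x,[y,z]]=0$ define an algebra of dimension six. Its automorphisms are all the assignments that induce a Euclidean similarity of $\LL/[\LL,\LL]$. Thus $\dim\Der\LL=10$ and $\mu=0$. The generating lines form a single orbit, so $\MM(\LL)$ has one element.
\end{remark}

One may also prescribe $\LL$ as an algebra of vector fields. We say that a homogeneous system $\Sigma$ is \emph{determined by its action} if every single-input system at the same point, having exactly the same vector fields as symmetries, is equivalent to it. For a simply transitive action, Theorem~\ref{thm:main} shows that this happens if and only if $\MM(\LL)$ has one element. An action with isotropy carries more information than the abstract algebra, and a second, non-solvable, family appears.

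\begin{proposition}[Prescribed isotropy]\label{prop:action}
Let $\Sigma=\Sigma(\fh;f,g)$ be nondegenerate, with $\Sym(\Sigma)=\LL$ and $\fh\neq0$, and assume that $\Gamma$ is not rational normal. Then $f$ and $g$ can be chosen so that there is an $\mathfrak{sl}_2$-triple $(e_+,g,e_-)$, spanning a subalgebra $\fs$, with
\[
\fh=\RR e_-,\qquad f=e_++b,\qquad b\in W=\NN\cap\ker\ad_{e_-},
\]
where $\NN$ is the Killing-orthogonal complement of $\fs$ in $\LL$. The system is determined by its action if and only if $\NN$ is a nilpotent ideal and every element of $W$ is the image of $b$ under an endomorphism of $\LL$ fixing $\fs$ pointwise.
\end{proposition}
\begin{proof}
By Lemmas~\ref{lem:red} and \ref{lem:curve}, $\fh=\RR e_-$ is an ideal of $\fk$, and we may take $g=[f,e_-]$. Thus $[g,e_-]=ce_-$. Here $c\neq0$, as otherwise $A$ would be nilpotent by Jacobson's lemma. Rescale $e_-$ so that $c=-2$. Morozov's lemma gives $e_+$, and $b=f-e_+$ commutes with $e_-$. The Killing form is nondegenerate on $\fs$, so $\LL=\fs\oplus\NN$. Changing $f$ by a multiple of $e_-$, we get $b\in W$. By Lemma~\ref{lem:red}, $\fs$ and $b$ generate $\LL$.

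Suppose that $\Sigma$ is determined by its action. For $b'\in W$ near $b$, the system $\Sigma(\fh;e_++b',g)$ satisfies the assumptions of Lemma~\ref{lem:curve}. Its operator $A$ has eigenvalues of both signs, so case (ii) of that lemma applies and its symmetry algebra is $\LL$. By (E), some automorphism $\phi$ preserves $\fh$ and takes $e_++b+\fk$ to $e_++b'+\fk$. Composing it with a suitable $\exp(t\,\ad_{e_-})$, we get $\phi(e_++b)\in e_++b'+\fh$.

If $\phi e_-=se_-$, then $\phi g=sg$, and $[g,e_-]=-2e_-$ gives $s=1$. The difference $\phi e_+-e_+$ has weight $2$ and commutes with $e_-$, so it vanishes. Hence $\phi$ fixes $\fs$, preserves $\NN$, and sends $b$ to $b'$. Every relation between $e_\pm$ and $b$ therefore holds for all $b'$ in an open subset of $W$, and so for all $b'\in W$. This gives the required endomorphisms. Those sending $b$ to its multiples show that $\LL$ is graded by the degree in $b$. The part of positive degree is a nilpotent ideal complementary to $\fs$. It lies in the kernel of the Killing form, so it equals $\NN$.

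Conversely, assume the two conditions, and let $\Sigma(\fh;f',g')$ have symmetry algebra $\LL$. By Lemma~\ref{lem:red} we may take $g'=[f',e_-]$. Since $\ad_{e_-}$ is nilpotent, $[g',e_-]=c'e_-$. As $\fh,f',g'$ generate $\LL$, the class of $f'$ in $\LL/\NN\cong\fs$ has a nonzero component along $e_+$, so $c'\neq0$. As above, we obtain a triple $(e_+',g',e_-')$ with $\fh=\RR e_-'$, $f'=e_+'+b'$, $b'\in\NN$, and $[e_-',b']=0$.

We claim that an automorphism of $\LL$ takes this triple to $(e_+,g,e_-)$. Levi subalgebras are conjugate and $\Aut\fs$ is transitive on triples, so it suffices to extend every automorphism of $\fs$ to $\LL$. This is clear for inner ones, and it remains to extend $e_\pm\mapsto-e_\pm$. The weight components $b_k$ of $b$ can be scaled independently by endomorphisms. The ideal of relations between $e_\pm$ and the $b_k$ is therefore homogeneous in each $b_k$. It is also homogeneous for the weight of $\ad_g$, hence for the degree in $e_+$ minus the degree in $e_-$. So the change of signs extends, and the claim follows.

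We may thus assume that $g'=g$ and $f'=e_++b'$ with $b'\in W$. The endomorphism sending $b$ to $b'$ is onto, because $\fs$ and $b'$ generate $\LL$. By (E), the two systems are equivalent.
\end{proof}

\begin{remark}\label{rm:scope}
The simplest instance is $\LL=\mathfrak{sl}_2(\RR)\ltimes\RR^2$, with the system $\dot x=y$, $\det(y,\dot y)=1$, where $x,y\in\RR^2$. It describes plane curves parametrised by equi-affine arc length. It is determined by its action, although $\MM(\LL)$ is a continuum.

If a system of $\MM(\LL)$ is degenerate, its curve of velocities is a straight line, so it is the prolongation of another system of $\MM(\LL)$. Removing integrators in this way leads to a nondegenerate system, and each step raises the dimension of the isotropy by one. By Lemma~\ref{lem:curve}(ii), we have therefore decided whether a system is determined by its action in all cases but one: that of a system with nonzero isotropy whose nondegenerate reduction has a rational normal curve of velocities. This restriction does not affect Theorem~\ref{thm:main}.
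\end{remark}

\section{Conclusions}
We have found which finite-dimensional Lie algebras are symmetry algebras of homogeneous single-input control-affine systems, and how many systems each of them carries. Uniqueness requires a solvable algebra whose nilradical has codimension at most one. Among the non-nilpotent algebras that occur, it is equivalent to the equality $\dim\Der\LL=2\dim\LL-2$. The conic null-forms of \cite{SR22} are, away from equilibria, among the smallest members of the resulting family.

The single input was used in two essential ways: prolongation preserved transitivity, and the velocities formed a curve. With several inputs, neither argument is available in this form.

\paragraph{Problem.}
Fix a number of inputs greater than one. Can a finite-dimensional Lie algebra be the symmetry algebra of an arbitrarily large, but finite, number of homogeneous control-affine systems with that many inputs?

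\end{document}
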